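# Optimal Component Selection in Additive Quantile Regression under Arbitrary Dependence of the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of additive quantile regression excludes strongly dependent covariates, although this is where fitted components become unstable. We determine, up to constant factors and separately for every covariate distribution, the minimax error of estimating a component and the smallest size at which it can be selected. We assume a fixed number of covariates in a cube, a known Sobolev ball of order $r>1$, and a regularity condition on the errors at the quantile of interest. The covariate distribution may be singular and may vary with the sample size. One ridge-type procedure attains both limits without knowing this distribution or the heteroscedastic error law. The limits cannot be improved even with a known design and Gaussian errors. For log-concave designs with covariance matrix $\Sigma$, and with the loss measured on an interior interval, their squares are of order $n^{-2r/(2r+1)}+v_k$ and $n^{-4r/(4r+1)}+v_k$, where $v_k=[(n\Sigma+I)^{-1}]_{kk}$. For such designs, correlation only adds a parametric term to the univariate rates.

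Key words: additive quantile regression, component selection, concurvity, minimax rate, ridge penalty.

## 1 Introduction

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of a response $Y$ and covariates $\mathbf X=(X^1,\ldots,X^p)\in[0,1]^p$. For a level $0<\tau<1$, the additive quantile regression model is

$$Y=m(\mathbf X)+U,\qquad m(\mathbf x)=\mu+\sum_{k=1}^p m_k(x^k),\qquad P(U\le0\mid\mathbf X)=\tau, \tag{1.1}$$

with $\int_0^1m_k=0$. We call the distribution of $\mathbf X$ the design. As in mean regression (Stone, 1985), the components can be estimated at the univariate rate; see Horowitz and Lee (2005) and Lee et al. (2010). Noh and Lee (2012) proved that the nonzero components can be selected consistently. High-dimensional models were treated by Kato (2011), Sherwood and Wang (2016) and Lv et al. (2018). Results on individual components rest on a lower bound for the design density or for an eigenvalue. Such a bound excludes near-additive relations among the covariates, known as concurvity (Buja et al., 1989).

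Noh and Lee (2012) met this difficulty numerically. They added a ridge penalty to stabilize their estimator, and found it most useful as $t$ increased in the design

$$X^k=\frac{W^k+tW^0}{1+t},\qquad W^0,\ldots,W^p\ \text{independent and uniform on }[0,1]. \tag{1.2}$$

For $t>0$ the density of (1.2) vanishes on part of the cube, so their theorems do not apply. This leaves a basic question. How much does dependence cost in estimating and selecting a component, and which regularization pays no more than that?

We answer it for every design, for fixed $p$, Sobolev smoothness $r>1$ and errors satisfying (A2) below. We define two numbers $\varepsilon_k$ and $\rho_k$ from the design. Up to constants that do not depend on the design, $\varepsilon_k$ is the minimax error for $m_k$ and $\rho_k$ is its selection threshold. One procedure attains both (Theorems 4.2 and 4.3). If $p$ is large and the number of nonzero components is bounded, the selection result holds up to a factor $\sqrt{\log p}$ (Corollary 4.4).

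We then evaluate the two numbers for log-concave designs (Theorem 5.2). For (1.2), on any fixed interior interval and uniformly in $0\le t\le\sqrt n$,

$$\varepsilon_k\asymp n^{-r/(2r+1)}+\frac{1+t}{\sqrt n},\qquad \rho_k\asymp n^{-2r/(4r+1)}+\frac{1+t}{\sqrt n}. \tag{1.3}$$

The usual argument, which converts prediction error into component error by an eigenvalue bound, gives at best $(1+t)n^{-r/(2r+1)}$. By (1.3), correlations may tend to one at a polynomial speed with no loss of rate. Moreover, the components remain recoverable well after the usual bound has stopped tending to zero.

The closest work concerns mean regression. Wahl (2014) bounds the risk of one component through the angle between component spaces and a Hilbert–Schmidt norm. Guo and Zhang (2022) compute the extreme eigenvalues for Gaussian copulas. Ferrere et al. (2026) obtain minimax rates over classes of unknown dependent designs, and Siems et al. (2023) propose a penalty against concurvity.

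We borrow several ideas. The variational description of Gaussian minimax risk over an ellipsoid, which underlies $\varepsilon_k$ and Theorem 4.3(i), is due to Juditsky and Nemirovski (2018) and Pathak et al. (2024). Juditsky and Nemirovski (2016) construct quadratic tests by convex programming. Optimal testing and selection rates in diagonal Gaussian models are given by Ingster et al. (2012) and Butucea and Stepanova (2017). A penalty of constant size is minimax among linear estimators of linear functionals in mean regression (Li, 1982), and our recursion follows a regularization path as in Tarrès and Yao (2014).

To our knowledge three ingredients are new: a covariance bound for quantile regression that holds under every design, the optimality of a quadratic selection rule under every design, and the additive law behind (1.3).

Section 2 defines the estimators and Section 3 discusses their implementation. Section 4 states the general results, and Section 5 evaluates them for particular designs. All proofs are in the Appendix. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm.

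## 2 Description of the Estimators

Fix $r>1$ and $R>0$, and let $\|\cdot\|_r$ be the norm of the $L_2$-Sobolev space of order $r$ on $[0,1]$. Let $\mathcal M$ be the set of tuples $m=(\mu,m_1,\ldots,m_p)$ with centered components and $\mu^2+\sum_k\|m_k\|_r^2\le R^2$. Fix an interval $J\subset[0,1]$ of positive length and put

$$\|h\|_J^2=\min_{c\in\mathbb R}\int_J(h-c)^2 .$$

For $J=[0,1]$ this is the $L_2$ norm of a centered component.

Section 3.1 constructs a vector $\pi$ of basis functions. Write $\Pi(\mathbf x)=(R,\pi(x^1)^\top,\ldots,\pi(x^p)^\top)^\top\in\mathbb R^d$ and $\beta=(\beta_0,\beta_1^\top,\ldots,\beta_p^\top)^\top$. The basis has two properties. First, every $\beta$ with $\|\beta\|_2\le1$ represents a member of $\mathcal M$. Second, there is a linear map $m\mapsto\beta^*$, acting on each component separately, such that for $m\in\mathcal M$

$$\|\beta^*\|_2\le1,\qquad R\beta_0^*=\mu,\qquad \|\pi^\top\beta_k^*-m_k\|_\infty\le Cn^{-1/2}\|m_k\|_r. \tag{2.1}$$

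Define the matrix $L_k\succeq0$ by $\beta^\top L_k\beta=\|\pi^\top\beta_k\|_J^2$.

### 2.1 The initial estimator without component selection

Split the data into three subsamples of size $N=\lfloor n/3\rfloor$. Let $\hat H$ be the average of $\Pi\Pi^\top$ over the first, and set

$$V_i=(i\hat H+\kappa I)^{-1},\qquad \hat V=V_N.$$

Let $\chi(y)=\operatorname{sign}(y)(|y|-M)_+$. Number the second subsample $1,\ldots,N$ and write $\Pi_i=\Pi(\mathbf X_i)$. Starting from $\theta_{i_0}=0$, compute for $i_0<i\le N$

$$\theta_i=\theta_{i-1}+\lambda V_i\Big[\big\{\tau-1(Y_i\le\Pi_i^\top\theta_{i-1})-\chi(\Pi_i^\top\theta_{i-1})\big\}\Pi_i-\frac\kappa i\,\theta_{i-1}\Big]. \tag{2.2}$$

The initial estimator is $\tilde\beta=\theta_N$. The same recursion on the third subsample gives a copy $\tilde\beta'$.

This is a preconditioned stochastic gradient method for the check loss with a ridge penalty. The term $\chi$ pulls back fitted values that are too large. The constants $M,\lambda,i_0,\kappa$ do not grow with $n$, so the fit is deliberately undersmoothed.

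### 2.2 The final estimator with component selection

Let $\mathcal W=\{\Omega\succeq0:\operatorname{tr}\Omega\le1\}$. For positive definite $V$, the parallel sum of Anderson and Duffin (1969) is

$$\Omega:V=V-V(\Omega+V)^{-1}V.$$

It equals $(\Omega^{-1}+V^{-1})^{-1}$ when $\Omega$ is invertible. By continuity it is therefore nondecreasing in each argument, jointly homogeneous, and bounded above by both $\Omega$ and $V$. Define

$$\varepsilon_k^2(V)=\max_{\Omega\in\mathcal W}\operatorname{tr}\{L_k(\Omega:V)\}. \tag{2.3}$$

Let $\hat\Omega_k$ be a maximizer for $V=\hat V$, and put $D_k=\hat\Omega_k(\hat\Omega_k+\hat V)^{-1}$. Our second shrinkage step is $\bar m_k=\pi^\top(D_k\tilde\beta)_k$.

For selection, let $\mathcal W_{k0}$ consist of those $\Omega\in\mathcal W$ whose rows and columns in block $k$ vanish. Let $\mathcal W_{k1}(\rho)=\{\Omega\in\mathcal W:\operatorname{tr}(L_k\Omega)\ge\rho^2\}$. For symmetric $Q$ put

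$$\Psi_V(Q;\Omega_0,\Omega_1)=\operatorname{tr}\{Q(\Omega_1-\Omega_0)\}-\operatorname{tr}\{QVQ(2V+\Omega_0+\Omega_1)\}.$$

We say that $Q$ *separates at radius* $\rho$ if $\Psi_V(Q;\cdot,\cdot)>2$ on $\mathcal W_{k0}\times\mathcal W_{k1}(\rho)$. This holds vacuously when $\mathcal W_{k1}(\rho)$ is empty. Define

$$\rho_k(V)=\inf\{\rho\ge0:\text{some }Q\text{ separates at radius }\rho\}. \tag{2.4}$$

Let $\bar V=a\hat V$ for a constant $a$, and choose $Q_k$ that separates at radius $2\rho_k(\bar V)$ under $\bar V$. The selected set $\hat S$ contains $k$ if

$$\tilde\beta^\top Q_k\tilde\beta'>c_k:=1+\operatorname{tr}(Q_k\bar VQ_k\bar V)+\max_{\Omega\in\mathcal W_{k0}}\operatorname{tr}\{(Q_k+Q_k\bar VQ_k)\Omega\}. \tag{2.5}$$

The final estimator is $\hat m_k=\bar m_k\,1(k\in\hat S)$.

## 3 Implementation

### 3.1 Construction of basis functions

Within the centered Sobolev functions, take the orthogonal complement of those that vanish at $0,1/n,\ldots,1$. It has dimension $n+1$. Let $\pi$ be $R$ times an orthonormal basis of it, in the Sobolev inner product.

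The orthogonal projection $h^*$ of $h$ interpolates $h$ on the grid. Both $\|h^*\|_r$ and $\|h-h^*\|_r$ are at most $\|h\|_r$. By the Cauchy–Schwarz inequality, $\|h-h^*\|_\infty\le n^{-1/2}\|(h-h^*)'\|_{L_2}$, which gives (2.1).

### 3.2 Computational algorithms

The recursion (2.2) uses each observation once and involves no density estimate. Problem (2.3) is a concave maximization. Since $\Psi_V$ is concave in $Q$ and affine in $(\Omega_0,\Omega_1)$, finding $Q_k$ at a given radius is also a convex problem. The radius can be located by bisection.

### 3.3 Tuning parameters

Fix an error probability $0<\alpha<1$. With $b,B$ from (A2) below, set

$$M=1+\sup_{m\in\mathcal M}\|m\|_\infty,\qquad b_0=\frac{b^2}{16BM},\qquad \lambda=\frac{16}{b_0},\qquad i_0=\lceil8\lambda B\rceil,$$

$$\kappa=\max(12\lambda^2M^2,\ 8C_0/\alpha),\qquad a=24pC_1/\alpha .$$

Here $C_0$ comes from Lemma 6.1 and $C_1$ from Theorem 4.1. Note that $\|\Pi(\mathbf x)\|_2\le M$. These values serve the proofs and have not been optimized for practical use.

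## 4 Minimax Properties

We make two assumptions. Neither concerns the design.

**(A1)** $m\in\mathcal M$, where $r>1$.

**(A2)** For almost every $\mathbf x$ there is $w(\mathbf x)\in[b,B]$ such that

$$|P(U\le u\mid\mathbf X=\mathbf x)-\tau-w(\mathbf x)u|\le Bu^2\qquad\text{for all }u .$$

Condition (A2) holds if the conditional density is bounded above and below at zero and is Lipschitz near zero, uniformly in $\mathbf x$. It requires no moments and no continuity in $\mathbf x$.

Let $z_\tau$ be the standard normal $\tau$th quantile and $\varphi$ the standard normal density. We take $0<b\le\varphi(z_\tau)$ and $B\ge1$, so that $N(-z_\tau,1)$ errors satisfy (A2). Put

$$H=E\,\Pi(\mathbf X)\Pi(\mathbf X)^\top,\qquad V_*=(nH+I)^{-1},\qquad \varepsilon_k=\varepsilon_k(V_*),\qquad\rho_k=\rho_k(V_*).$$

All statements are for $n\ge n_0$. The positive constants $c,C,C_1,n_0$ depend only on $p,\tau,r,R,b,B,J$ and $\alpha$, and never on the design.

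**Theorem 4.1** *Assume (A1) and (A2). For every design there is an event of probability at least $1-\alpha/2$, determined by $\hat H$, on which $cV_*\preceq\hat V\preceq CV_*$ and*

$$E\big[(\tilde\beta-\beta^*)(\tilde\beta-\beta^*)^\top\mid\hat H\big]\preceq C_1\hat V .$$

A bound on prediction error controls only a trace, and so allows all the error to lie in the worst identified direction. Theorem 4.1 controls each direction separately, bias included.

The obstacle is the nonlinearity of the quantile score. It creates a bias quadratic in the error of the fitted values, and this error can be large where the design is sparse. Lemma 6.1 shows that the squared leverages have a bounded sum under every design, which controls that bias.

**Theorem 4.2** *Assume (A1) and (A2). For every design, with probability at least $1-\alpha$,*

*(i) $\hat S$ contains no $k$ with $m_k=0$, and contains every $k$ with $\|m_k\|_J\ge C\rho_k$;*

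*(ii) $\|\hat m_k-m_k\|_J\le C\varepsilon_k$ for $k=1,\ldots,p$.*

The guarantee for component $k$ needs no minimum size for the other components. Under a singular design several tuples in $\mathcal M$ may give the same distribution, and the theorem applies to each of them.

**Theorem 4.3** *Fix any design and any $k$. Let $U\sim N(-z_\tau,1)$ be independent of $\mathbf X$. The following bounds hold even for procedures that know the design and the error law.*

*(i) Every estimator $\check m_k$ satisfies*
$$\sup_{m\in\mathcal M}P_m(\|\check m_k-m_k\|_J\ge c\varepsilon_k)\ge1-\alpha .$$

*(ii) Every selector $\check S$ satisfies*
$$\sup_{m\in\mathcal M:\ m_k=0}P_m(k\in\check S)+\sup_{m\in\mathcal M:\ \|m_k\|_J\ge c\rho_k}P_m(k\notin\check S)\ge1-\alpha .$$

Thus the procedure is optimal at each individual design. In particular, under (A1) and (A2), no form of concurvity makes heteroscedastic quantile regression harder in rate than Gaussian mean regression.

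Now let $p\geq 2$ be arbitrary, and let $\mathcal M_s$ contain the members of $\mathcal M$ with at most $s$ nonzero components. Consider sets $A_0,A_1$ of at most $s$ indices with $k\in A_1\setminus A_0$. Compute $\rho_k$ in the model with covariates $A_0\cup A_1$, requiring also that $\Omega_j$ vanish outside the intercept and the blocks in $A_j$. Let $\rho_{k,s}$ be the maximum over such pairs.

**Corollary 4.4** *Suppose that $m\in\mathcal M_s$, that (A2) holds and that $n\ge C\log p$. There is a selector for which, under every design, Theorem 4.2(i) holds with threshold $C\sqrt{\log p}\,\rho_{k,s}$. Theorem 4.3(ii) holds over $\mathcal M_s$ with threshold $c\rho_{k,s}$. The constants depend on $s$ in place of $p$.*

No restricted eigenvalue condition is needed. This selector uses $s$ and searches over subsets.

## 5 Examples

In this section the constants may also depend on the number $c_0$ in the hypotheses.

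### 5.1 Covariates that determine one another up to a small error

We say that $X^k$ *overlaps at scale* $\sigma\in(0,1]$ if the following holds. The other covariates are functions of a random element $Z$. The pair $(X^k,Z)$ has a density $f$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure $\nu$, and

$$\int\min\{f(x,z),f(x',z)\}\,d\nu(z)\ge c_0\qquad\text{for }x,x'\in J,\ |x-x'|\le\sigma. \tag{5.1}$$

A design density bounded below on the cube gives $\sigma=1$. Another example is $X^k=Z^k+2\sigma W$, where $W$ is uniform on $[-1,1]$ and independent of $Z=(Z^k,(X^j)_{j\ne k})$. Here (5.1) holds if $P(|Z^k-x|\le\sigma)\ge4c_0\sigma$ on $J$, whatever the dependence within $Z$.

**Theorem 5.1** *If $X^k$ overlaps at scale $\sigma$, then*

$$\varepsilon_k^2\le C\Big(n^{-2r/(2r+1)}+\frac1{n\sigma^2}\Big),\qquad \rho_k^2\le C\Big(n^{-4r/(4r+1)}+\frac1{n\sigma^2}\Big).$$

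Informally, when $X^2-X^1$ has size $\sigma$,

$$m_1(X^1)+m_2(X^2)\approx(m_1+m_2)(X^1)+(X^2-X^1)\,m_2'(X^1).$$

The inflated noise therefore falls on a derivative. Integrated white noise has finite $L_2$ norm, so its cost is parametric.

### 5.2 Log-concave designs

Let $\Sigma$ be the covariance matrix of $\mathbf X$ and put $v_k=[(n\Sigma+I)^{-1}]_{kk}$.

**Theorem 5.2** *Let the design be log-concave, possibly singular. Suppose that each covariate has probability at least $c_0$ on each side of $J$. Then*

$$\varepsilon_k^2\asymp n^{-2r/(2r+1)}+v_k,\qquad \rho_k^2\asymp n^{-4r/(4r+1)}+v_k .$$

If $\Sigma\succeq I/n$, then $nv_k$ has the order of the ordinary variance inflation factor of $X^k$. So for these designs a linear diagnostic captures the whole cost of dependence.

The design (1.2) is a linear image of the uniform law on a cube, hence log-concave. It satisfies the tail condition uniformly in $t$ for any compact $J\subset(0,1)$. Its covariance matrix is $(I+t^2\mathbf 1\mathbf 1^\top)/\{12(1+t)^2\}$. For $p\ge2$ this gives $v_k\asymp\min\{1,(1+t)^2/n\}$, which proves (1.3). Consequently:

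- the univariate selection rate is retained exactly when $t=O(n^{1/(8r+2)})$;
- the univariate estimation rate is retained exactly when $t=O(n^{1/(4r+2)})$;
- $\varepsilon_k$ and $\rho_k$ tend to zero exactly when $t=o(\sqrt n)$.

Without a condition such as log-concavity, correlations do not determine the rates.

**Proposition 5.3** *Let $p\ge2$. With probability $\sigma^2$ let the covariates be independent and uniform, and otherwise let them all equal one uniform variable. If $n\sigma^2\ge1$, then*

$$\varepsilon_k\asymp(n\sigma^2)^{-r/(2r+1)},\qquad\rho_k\asymp(n\sigma^2)^{-2r/(4r+1)} .$$

For $\sigma^2=1/(1+t^2)$ this design has the same correlation matrix as (1.2). The procedure of Section 2 attains the correct rates in both cases.

## 6 Conclusion

For a fixed number of covariates, under (A1) and (A2), we have found the minimax estimation error and selection threshold of each component for every design. Light ridge regularization followed by shrinkage adapted to the design attains both.

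The procedure uses the constants in (A1) and (A2), and we have not studied adaptation to them or numerical performance. Noh and Lee (2012) allow smoothness $r>1/2$ under their density condition. Whether our results extend to $1/2<r\le1$ remains open.

## Appendix

We begin with three lemmas.

**Lemma 6.1** *There is $C_0$, depending only on $p,r,R$, such that for every design and all $t,\kappa>0$ the leverage $\ell(\mathbf x)=\Pi(\mathbf x)^\top(tH+\kappa I)^{-1}\Pi(\mathbf x)$ satisfies*

$$t\,E\,\ell(\mathbf X)^2\le C_0/\kappa .$$

*If $\hat H$ is computed from $N$ observations, then with probability at least $1-4C_0/\kappa$,*

$$\tfrac12(tH+\kappa I)\preceq t\hat H+\kappa I\preceq2(tH+\kappa I)\qquad\text{for all }0\le t\le N. \tag{6.1}$$

*Proof.* Since $r>1$, the Sobolev embedding gives $\gamma\in(1/2,1)$ with $\|\pi(x)-\pi(y)\|_2\le C|x-y|^\gamma$. For an integer $q\ge1$, let $P_q$ project onto the span of the vectors $\Pi(\mathbf x)$ with $\mathbf x\in\{0,1/q,\ldots,1\}^p$. By additivity its rank is at most $1+p(q+1)$. Also $\|(I-P_q)\Pi(\mathbf x)\|_2^2\le Cq^{-2\gamma}$ for every $\mathbf x$.

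Fix $u>0$. Put $A=\{\kappa\ell(\mathbf X)>u\}$, $y=tP(A)/\kappa$ and $G=tE[\Pi\Pi^\top1_A]$. The eigenvalues of $G$ beyond the largest $\operatorname{rank}(P_q)$ sum to at most $\operatorname{tr}\{(I-P_q)G\}$. Hence

$$\operatorname{tr}\{G(G+\kappa I)^{-1}\}\le\min\Big\{M^2y,\ C\min_{q\ge1}(q+yq^{-2\gamma})\Big\}\le Cy^{1/(2\gamma+1)} .$$

Because $G\preceq tH$,

$$uy\le tE[\ell1_A]=\operatorname{tr}\{G(tH+\kappa I)^{-1}\}\le Cy^{1/(2\gamma+1)} .$$

Thus $tP(\kappa\ell>u)\le C\kappa u^{-1-1/(2\gamma)}$. Since $\kappa\ell\le M^2$ and $2\gamma>1$,

$$tE\ell^2=\kappa^{-2}\int_0^{M^2}2u\,tP(\kappa\ell>u)\,du\le C_0/\kappa .$$

Now take $t=N$. The matrix $(NH+\kappa I)^{-1/2}N(\hat H-H)(NH+\kappa I)^{-1/2}$ is a sum of independent centered terms. Its expected squared Frobenius norm is at most $NE\ell^2$. Markov's inequality gives (6.1) at $t=N$. Convex combination with $\kappa I$ gives it for smaller $t$. □

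**Lemma 6.2** *Assume (A1) and (A2), and put $G_{\mathbf x}(u)=P(U\le u\mid\mathbf X=\mathbf x)-\tau+\chi(m(\mathbf x)+u)$. For all real $z,v$ there is $\tilde w\in[b_0/2,4B]$, measurable in $(\mathbf x,z,v)$, such that*

$$|G_{\mathbf x}(z+v)-w(\mathbf x)z-\tilde wv|\le Cz^2 .$$

*Proof.* We suppress $\mathbf x$. Since $|m|\le M-1$, the term $\chi(m+u)$ is zero or has the sign of $u$, and

$$(|u|-2M)_+\le|\chi(m+u)|\le(|u|-1)_+ . \tag{6.2}$$

In particular $|G(u)-wu|\le(B+1)u^2$. By (A2) and monotonicity, $P(U\le u)-\tau$ has the sign of $u$ and has modulus at least $(b/2)\min\{|u|,b/(2B)\}$. Treating $|u|\le4M$ and $|u|>4M$ separately gives $G(u)/u\ge b_0$. Treating $|u|\le1$ and $|u|>1$ separately gives $G(u)/u\le2B$.

If $|v|\le(4B/b_0)|z|$, take $\tilde w=w$. Otherwise put $g=G(z+v)/(z+v)$ and $\tilde w=g+(g-w)z/v$. Then $|\tilde w-g|\le b_0/2$ and the remainder is zero. □

**Lemma 6.3** *Let $V$ and $V'$ be positive definite.*

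*(a) If $V'\preceq tV$ with $t\ge1$, then $\varepsilon_k^2(V')\le t\varepsilon_k^2(V)$ and $\rho_k^2(V')\le t\rho_k^2(V)$.*

*(b) Let $\Omega\in\mathcal W$. If $\Omega\preceq V$, then $\varepsilon_k^2(V)\ge\operatorname{tr}(L_k\Omega)/2$. If $\|V^{-1/2}\Omega V^{-1/2}\|_F\le1$, then $\rho_k^2(V)\ge\operatorname{tr}(L_k\Omega)$.*

*(c) If $0\preceq L_k-P^\top P\preceq\delta I$ and $S=PVP^\top$, then $\varepsilon_k^2(V)\le\operatorname{tr}S+\delta$ and $\rho_k^2(V)\le10\|S\|_F+\delta$.*

*(d) For every design, $\min(\varepsilon_k^2,\rho_k^2)\ge cv_k$, and $v_k\ge1/(np+1)$.*

*Proof.* (a) Use $\Omega:V'\preceq t(\Omega:V)$ and $\Psi_{V'}(Q/t;\Omega_0,\Omega_1)\ge\Psi_V(Q;\Omega_0/t,\Omega_1/t)$.

(b) In the first case $\Omega:V\succeq\Omega/2$. In the second, with $y=\|V^{1/2}QV^{1/2}\|_F$, we have $\Psi_V(Q;0,\Omega)\le y-2y^2<2$ for every $Q$.

(c) Write $L_k=P^\top P+(L_k-P^\top P)$ in (2.3). Use $\Omega:V\preceq V$ for the first term and $\Omega:V\preceq\Omega$ for the second. This proves the first bound.

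The second bound is immediate if $P=0$, so assume otherwise. Take $Q=yP^\top P$ with $y=1/(2\|S\|_F)$. Since $P\Omega_0=0$ on $\mathcal W_{k0}$,

$$\Psi_V=y\operatorname{tr}(P\Omega_1P^\top)-y^2\operatorname{tr}(SP\Omega_1P^\top)-\tfrac12\ge\tfrac y2(\rho^2-\delta)-\tfrac12 .$$

This exceeds 2 when $\rho^2>10\|S\|_F+\delta$.

(d) Choose $\theta\in\mathbb R^p$ with $\theta^\top(n\Sigma+I)\theta=1$ and $\theta_k^2=v_k$. Let $\beta$ be the coefficient vector of the projection of the additive function $\theta^\top(\mathbf x-E\mathbf X)$. By (2.1), $\beta^\top V_*^{-1}\beta\le C$ and $\beta^\top L_k\beta\ge c\theta_k^2$. Apply (b) to $\Omega=\beta\beta^\top/C$. The last claim follows from $\Sigma\preceq pI$. □

### Proof of Theorem 4.1

Condition on $\hat H$ and assume (6.1), which has probability at least $1-\alpha/2$. The comparison of $\hat V$ with $V_*$ follows at once.

Put $\|u\|_{(i)}^2=u^\top V_i^{-1}u$. For a weight function $g$ with values in $[b_0/2,4B]$, define

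$$K_i(g)=I-\frac\lambda iV_i\big(iE[g\Pi\Pi^\top]+\kappa I\big).$$

By (6.1), the matrix in parentheses lies between $(b_0/4)V_i^{-1}$ and $8BV_i^{-1}$. So for $i>i_0$, the matrix $V_i^{-1/2}K_i(g)V_i^{1/2}$ is symmetric with eigenvalues in $[0,1-4/i]$. Since $V_i^{-1}\preceq\frac i{i-1}V_{i-1}^{-1}$,

$$\|K_i(g)u\|_{(i)}\le(1-3/i)\|u\|_{(i-1)}. \tag{6.3}$$

Let $\xi_i$ and $\eta_i$ be the vectors $\{\tau-1(Y_i\le\Pi_i^\top\theta_{i-1})\}\Pi_i$ and $\chi(\Pi_i^\top\theta_{i-1})\Pi_i$, each centered at its conditional mean given the past. Decompose $\theta_i-\beta^*=z_i+d_i$, where

$$z_{i_0}=0,\qquad z_i=K_i(w)z_{i-1}+\lambda V_i\xi_i .$$

*The linear part.* For fixed $u$ we have $u^\top z_i=\sum_{i_0<j\le i}u_j^\top\xi_j$, with the nonrandom vectors

$$u_j=\lambda V_jK_{j+1}(w)^\top\cdots K_i(w)^\top u.$$

The adjoint form of (6.3) gives $\|u_j\|_{(j)}\le\lambda(j/i)(u^\top V_iu)^{1/2}$. The conditional variance of $u_j^\top\xi_j$ is at most $u_j^\top Hu_j\le2\|u_j\|_{(j)}^2/j$. These variances therefore sum to at most $2\lambda^2u^\top V_iu$. Also

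$$|u_j^\top\xi_j|\le2M\kappa^{-1/2}\lambda(u^\top V_iu)^{1/2}.$$

The fourth moment of a martingale is at most a constant times the sum of the second moment of its total conditional variance and the fourth moment of its largest increment (Hall and Heyde, 1980, Theorem 2.11). Hence

$$E(u^\top z_i)^4\le C(u^\top V_iu)^2. \tag{6.4}$$

Let $E_{\mathbf X}$ denote integration over an independent covariate. Taking $u=\Pi(\mathbf X)$ and using (6.1) and Lemma 6.1, we obtain

$$E\,E_{\mathbf X}(\Pi^\top z_{i-1})^4\le C/i. \tag{6.5}$$

*The remainder.* Let $\Delta=\Pi^\top\beta^*-m$, so that $|\Delta|\le Cn^{-1/2}$. The score term in (2.2) has conditional mean

$$-E_{\mathbf X}\big[G_{\mathbf X}(\Pi^\top z_{i-1}+\Pi^\top d_{i-1}+\Delta)\,\Pi\big].$$

Apply Lemma 6.2 with $z=\Pi^\top z_{i-1}$ and $v=\Pi^\top d_{i-1}+\Delta$, and subtract the recursion for $z_i$. This gives

$$d_i=K_i(\tilde w_i)d_{i-1}-g_i-\lambda V_i\eta_i,\qquad g_i=\lambda V_i\big\{E_{\mathbf X}[R_i\Pi]+\kappa\beta^*/i\big\}.$$

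The functions $\tilde w_i$ and $R_i$ are determined by the past, and $|R_i|\le C\{(\Pi^\top z_{i-1})^2+n^{-1/2}\}$. By Cauchy–Schwarz and $iH\preceq2V_i^{-1}$,

$$\|g_i\|_{(i)}\le\lambda\big\{(2E_{\mathbf X}R_i^2/i)^{1/2}+\sqrt\kappa/i\big\}.$$

So (6.5) gives $E\|g_i\|_{(i)}^2\le C/i^2$.

By (6.2), $|\chi(\Pi^\top\theta_{i-1})|\le(\Pi^\top z_{i-1})^2+|\Pi^\top d_{i-1}|+|\Delta|$. We also have $\Pi^\top V_i\Pi\le M^2/\kappa$ and $d_{i-1}^\top Hd_{i-1}\le4\|d_{i-1}\|_{(i-1)}^2/i$. Writing $s_i=E\|d_i\|_{(i)}^2$, we get

$$E\|\lambda V_i\eta_i\|_{(i)}^2\le\frac{12\lambda^2M^2}{\kappa i}s_{i-1}+\frac Ci\le\frac{s_{i-1}+C}i .$$

The vector $\eta_i$ is conditionally centered, and the other terms of $d_i$ are determined by the past. By convexity, $\{(1-3/i)x+y\}^2\le(1-3/i)x^2+iy^2/3$. Together with (6.3), these facts yield

$$s_i\le(1-2/i)s_{i-1}+C/i .$$

Since $s_{i_0}\le i_0M^2+\kappa$, induction gives $s_N\le C$. Therefore $E(u^\top d_N)^2\le Cu^\top\hat Vu$ for all $u$. Combining this with (6.4) proves the theorem. □

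We prove the lower bounds next, because the proof of Theorem 4.2 uses them.

### Proof of Theorem 4.3

A Gaussian vector $Z$ with any mean and covariance $S\ne0$ satisfies

$$P(\|Z\|_2^2\le\delta\operatorname{tr}S)\le\sqrt{e\delta}. \tag{6.6}$$

Indeed, $Ee^{-y\|Z\|_2^2}\le(1+2y\operatorname{tr}S)^{-1/2}$, and we take $y=1/(2\delta\operatorname{tr}S)$ in Markov's inequality.

Let $\mathbb X$ be the $n\times d$ matrix with rows $\Pi_i^\top$. After a known shift, the response vector for $m=\Pi^\top\beta$ is $N(\mathbb X\beta,I)$ given $\mathbb X$. We use priors $\beta\sim N(0,\delta\Omega)$ with $\Omega\in\mathcal W$ and a small constant $\delta$. They give $\{\|\beta\|_2>1\}$ probability at most $\delta$.

(i) Average a maximizer in (2.3) with $I/d$. This gives an invertible $\Omega\in\mathcal W$ with $\operatorname{tr}\{L_k(\Omega:V_*)\}\ge\varepsilon_k^2/2$. Put $A=\Omega^{-1}+\mathbb X^\top\mathbb X$ and $\bar A=EA$. Then $\bar A^{-1}\succeq\Omega:V_*$. By Cauchy–Schwarz,

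$$\{\operatorname{tr}(L_k\bar A^{-1})\}^2\le\operatorname{tr}(L_kA^{-1})\operatorname{tr}(L_k\bar A^{-1}A\bar A^{-1}).$$

The last factor has mean $\operatorname{tr}(L_k\bar A^{-1})$. Hence $\operatorname{tr}(L_kA^{-1})\ge\delta\varepsilon_k^2/2$ with probability at least $1-\delta$.

The posterior is Gaussian with covariance at least $\delta A^{-1}$. Projecting $\check m_k$ onto the span of $\pi$ in $\|\cdot\|_J$ cannot increase its loss. So (6.6) shows that the event $\|\check m_k-m_k\|_J^2\le\delta^3\varepsilon_k^2/2$ has Bayes probability at most $\delta+\sqrt{e\delta}$. It remains to choose $\delta$ with $2\delta+\sqrt{e\delta}\le\alpha$.

(ii) Take $\rho=\rho_k/2$. No $Q$ separates at this radius, so $\mathcal W_{k1}(\rho)$ is nonempty. The function $\Psi_{V_*}$ is continuous, concave in $Q$, and affine on a compact convex set of pairs. By the minimax theorem (Sion, 1958), there is a pair $(\Omega_0,\Omega_1)$ with $\Psi_{V_*}(Q;\Omega_0,\Omega_1)\le2$ for all $Q$. Maximizing over scalar multiples of $Q$ gives

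$$[\operatorname{tr}\{Q(\Omega_1-\Omega_0)\}]^2\le8\operatorname{tr}\{QV_*Q(2V_*+\Omega_0+\Omega_1)\}. \tag{6.7}$$

Under the prior $N(0,\delta\Omega_j)$, the response given $\mathbb X$ is centered Gaussian with covariance $S_j=I+\delta\mathbb X\Omega_j\mathbb X^\top$. Put

$$S=(S_0+S_1)/2,\qquad F=S^{-1/2}(S_1-S_0)S^{-1/2},\qquad T=S^{-1/2}\mathbb X .$$

Lemma 6.1, applied to all $n$ observations, gives $\mathbb X^\top\mathbb X\preceq2\kappa V_*^{-1}$ with probability at least $1-\alpha/2$. On this event $TV_*T^\top\preceq2\kappa I$, because $S\succeq I$. Also $T(\Omega_0+\Omega_1)T^\top\preceq(2/\delta)I$. Substituting $Q=T^\top FT$ in (6.7) gives

$$\delta^{-2}\|F\|_F^4\le16\kappa(4\kappa+2/\delta)\|F\|_F^2 .$$

Thus $\|F\|_F^2\le64\kappa\delta$ when $2\kappa\delta\le1$.

After a linear transformation the two conditional laws are $N(0,I\pm F/2)$. Their Hellinger affinity is $\det(I-F^2/4)^{1/4}\ge1-\|F\|_F^2/4$, so their total variation distance is at most $\|F\|_F$. The two mixtures of the full data are therefore within $\alpha/2+8\sqrt{\kappa\delta}$ in total variation.

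Under the first prior $m_k=0$. Under the second, (6.6) gives $\|m_k\|_J^2\ge\delta\rho^2$ except with probability $\sqrt{e\delta}$. Hence, at separation $\sqrt\delta\rho$, the sum of the two maximal error probabilities is at least

$$1-\alpha/2-8\sqrt{\kappa\delta}-2\delta-\sqrt{e\delta}.$$

This is at least $1-\alpha$ for small $\delta$. □

### Proof of Theorem 4.2

Work conditionally on $\hat H$, on the event of Theorem 4.1.

(i) The errors $e=\tilde\beta-\beta^*$ and $e'=\tilde\beta'-\beta^*$ are independent. Their second moment matrices are at most $\delta\bar V$, where $\delta=\alpha/(24p)$. Write $Q=Q_k$ and

$$s=1+\operatorname{tr}(Q\bar VQ\bar V)+\beta^{*\top}Q\bar VQ\beta^* .$$

The difference

$$\tilde\beta^\top Q\tilde\beta'-\beta^{*\top}Q\beta^*=\beta^{*\top}Qe+\beta^{*\top}Qe'+e^\top Qe'$$

has second moment at most $6\delta s\le6\delta s^2$. So, except with probability $\alpha/4$, its modulus is less than $s$ for all $k$ simultaneously.

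If $m_k=0$, then $\beta^*\beta^{*\top}\in\mathcal W_{k0}$. Hence $\beta^{*\top}Q\beta^*+s\le c_k$, and $k$ is not selected.

If $\|m_k\|_J\ge C\rho_k$, then (2.1) and Lemma 6.3(a),(d) show that $\beta^*\beta^{*\top}\in\mathcal W_{k1}(2\rho_k(\bar V))$. Therefore

$$\beta^{*\top}Q\beta^*-s-c_k=\min_{\Omega_0\in\mathcal W_{k0}}\Psi_{\bar V}(Q;\Omega_0,\beta^*\beta^{*\top})-2>0,$$

and $k$ is selected.

(ii) Write $D=D_k$. The gradient of the objective in (2.3) at $\hat\Omega_k$ is $G=(I-D)^\top L_k(I-D)$. Since $\beta^*\beta^{*\top}\in\mathcal W$, optimality implies $\beta^{*\top}G\beta^*\le\operatorname{tr}(G\hat\Omega_k)$. The identity

$$\hat\Omega_k:\hat V=(I-D)\hat\Omega_k(I-D)^\top+D\hat VD^\top$$

then gives

$$E\|L_k^{1/2}(D\tilde\beta-\beta^*)\|_2^2\le2\operatorname{tr}(G\hat\Omega_k)+2C_1\operatorname{tr}(L_kD\hat VD^\top)\le C\varepsilon_k^2(\hat V).$$

By (2.1), Lemma 6.3(a),(d) and Markov's inequality, $\|\bar m_k-m_k\|_J\le C\varepsilon_k$ for all $k$, except with probability $\alpha/4$.

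Apply this last result with $\alpha=1/4$. The test $1(\|\bar m_k\|_J>C\varepsilon_k)$ then has total error at most $1/2$ at any separation above $2C\varepsilon_k$. Theorem 4.3(ii) forces $\rho_k\le C'\varepsilon_k$. On the event in (i), an unselected component therefore has $\|m_k\|_J\le C''\varepsilon_k$. This proves (ii) for $\hat m_k$. □

### Proof of Corollary 4.4

The selection arguments above are unchanged by the support restrictions on $\Omega_0$ and $\Omega_1$. The bound $\rho_k^2\ge c/n$ follows by taking $\theta$ along the $k$th axis in Lemma 6.3(d). Condition (A2) is preserved by averaging over omitted covariates. The lower bound follows by using a maximizing pair $(A_0,A_1)$.

For the upper bound, split the data into $\lceil C\log p\rceil$ groups of equal size, keeping the same basis. In each group, construct the test (2.5) for each triple $(k,A_0,A_1)$ with error probability $1/4$. The smaller sample size multiplies $V_*$ by at most $C\log p$. By Lemma 6.3(a), it multiplies the radius by at most $C\sqrt{\log p}$.

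Take a majority vote over groups. There are at most $s(p+1)^{2s}$ triples. By Hoeffding's inequality, with probability at least $1-\alpha$, every vote whose null or alternative hypothesis is true is correct.

Select $k$ if, for some $A_1$, the votes reject for all $A_0$. If $m_k=0$, taking $A_0$ to be the true support prevents selection. If $\|m_k\|_J$ exceeds the stated threshold, taking $A_1$ to be the true support ensures it. □

### Proof of Theorem 5.1

Write $\Pi(\mathbf X)^\top\beta=h(X^k)+g(Z)$ with $h=\pi^\top\beta_k$. For $x,x'$ as in (5.1),

$$c_0\{h(x)-h(x')\}^2\le2\int\{h(x)+g(z)\}^2f(x,z)\,d\nu+2\int\{h(x')+g(z)\}^2f(x',z)\,d\nu .$$

Integration gives

$$\mathcal E:=\frac1\sigma\iint_{x,x'\in J,\ |x-x'|\le\sigma}\{h(x)-h(x')\}^2\,dx\,dx'\le\frac8{c_0}\beta^\top H\beta .$$

Divide $J$ into equal cells of length $\eta$ with $c\sigma\le\eta\le\sigma/2$. Let $h_j$ be the average of $h$ on cell $j$. By Jensen's inequality,

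$$\sum_j\int_{\text{cell }j}(h-h_j)^2+\eta\sum_j(h_j-h_{j-1})^2\le C\mathcal E .$$

Let $\tilde h$ be continuous, linear on each cell, constant on the first, and equal to $h_j$ at the right end of cell $j$. With norms in $L_2(J)$, we have $\|h-\tilde h\|^2+\sigma^2\|\tilde h'\|^2\le C\mathcal E$.

Let $\int_Ju=0$, and let $\mathcal Iu$ be the primitive of $u$ that vanishes at both ends of $J$. Integration by parts gives $\int_J uh=\int_J u(h-\tilde h)-\int_J(\mathcal Iu)\tilde h'$. Hence

$$\Big(\int_Juh\Big)^2\le\frac Cn\big(\|u\|^2+\sigma^{-2}\|\mathcal Iu\|^2\big)\,\beta^\top V_*^{-1}\beta. \tag{6.8}$$

Let $e_1,\ldots,e_q$ be the orthonormal Legendre polynomials on $J$ of degrees $1,\ldots,q$, and put $(P\beta)_j=\int_Je_jh$. The $L_2$ error of approximation by polynomials of degree $q$ is at most $Cq^{-r}\|h\|_r$ (Canuto and Quarteroni, 1982). Thus $0\preceq L_k-P^\top P\preceq Cq^{-2r}I$.

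Taking the supremum over $\beta$ in (6.8) yields

$$S=PV_*P^\top\preceq\frac Cn(I+\sigma^{-2}G),\qquad G_{ij}=\int_J\mathcal Ie_i\,\mathcal Ie_j .$$

Bessel's inequality gives $\sum_j\{\mathcal Ie_j(x)\}^2\le1$, so $\|G\|_F\le\operatorname{tr}G\le1$. By Lemma 6.3(c),

$$\varepsilon_k^2\le C\Big(\frac{q+\sigma^{-2}}n+q^{-2r}\Big),\qquad\rho_k^2\le C\Big(\frac{\sqrt q+\sigma^{-2}}n+q^{-2r}\Big).$$

Choose $q=\lceil n^{1/(2r+1)}\rceil$ and $q=\lceil n^{2/(4r+1)}\rceil$, respectively. □

### Proof of Theorem 5.2

We use two facts about log-concave densities with mean zero and identity covariance (Lovász and Vempala, 2007, Lemma 5.5 and Theorem 5.14). In dimension one such a density is at most 1. In dimension $p$ it is at least $2^{-8p}$ on the centered ball of radius $1/9$.

The tail condition bounds each $\operatorname{var}(X^j)$ from below. Hence all marginal densities are bounded by a constant.

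*Lower bounds.* The term $v_k$ comes from Lemma 6.3(d). For the other term, take $q$ disjointly supported, rescaled translates in $J$ of a smooth bump with integral zero, normalized in $L_2$. Their linear combinations satisfy $\|h\|_r\le Cq^r\|h\|_{L_2}$.

Let $T$ map the coefficients of such an $h$ to the vector $\beta$ of its projection, placed in block $k$. Suppose $q^{2r}\le cn$. Then (2.1) and the bounded marginal density give

$$T^\top T\preceq Cq^{2r}I,\qquad T^\top V_*^{-1}T\preceq CnI,\qquad T^\top L_kT\succeq I/4. \tag{6.9}$$

Apply Lemma 6.3(b) to $\Omega=yTT^\top$. For $\varepsilon_k$ take $q=\lceil n^{1/(2r+1)}\rceil$ and $y=c/n$. For $\rho_k$ take $q=\lceil n^{2/(4r+1)}\rceil$ and $y=c/(n\sqrt q)$. In each case (6.9) verifies the hypotheses, and $\operatorname{tr}(L_k\Omega)\ge yq/4$ is the required bound.

*Reduction to a nonsingular design.* Put $\eta=n^{-1/2}$ and $\mathbf X'=(1-\eta)\mathbf X+\eta\mathbf W$, where $\mathbf W$ is uniform on the cube and independent of $\mathbf X$. Then $\mathbf X'$ has a log-concave density $f$. Its covariance satisfies $n\Sigma'\succeq(n\Sigma+I)/12$, and its tail probabilities beyond $J$ are at least $v=c_0/2$.

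Since $|X'^j-X^j|\le\eta$ and the marginal densities are bounded,

$$E\{h(X'^j)-h(X^j)\}^2\le\eta\int h'(y)^2P(|X^j-y|\le\eta)\,dy\le C\|h\|_r^2/n .$$

Thus the Gram matrix $H'$ of the new design satisfies $nH'+I\preceq C(nH+I)$. By Lemma 6.3(a), it suffices to prove the upper bounds for $\mathbf X'$.

Define $\sigma^{-2}=(\Sigma'^{-1})_{kk}$, so that $1/(n\sigma^2)\le12v_k$. By Theorem 5.1, it remains to prove overlap at scale $c\sigma$.

*Overlap.* Let $\tilde{\mathbf X}=\Sigma'^{-1/2}(\mathbf X'-E\mathbf X')$ have density $\tilde f$. Write $X'^k=EX'^k+s\,\theta^\top\tilde{\mathbf X}$, where $\|\theta\|_2=1$ and $s\le1$. Let $[j_-,j_+]$ be the interval corresponding to $J$ for $\theta^\top\tilde{\mathbf X}$.

The density of $\theta^\top\tilde{\mathbf X}$ is at most 1, so $P(\theta^\top\tilde{\mathbf X}\ge j_++v/2)\ge v/2$. Also $P(\|\tilde{\mathbf X}\|_2^2>4p/v)\le v/4$. Hence there is a point $y_+$ with

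$$\|y_+\|_2\le C,\qquad\theta^\top y_+\ge j_++v/2,\qquad\tilde f(y_+)\ge c .$$

There is an analogous point $y_-$ on the other side.

For $j\in[j_-,j_+]$ with $j\ge0$, put $u=j/(\theta^\top y_+)$, so that $0\le u\le1-c$. By log-concavity, $\tilde f\ge c$ on the ball with center $uy_+$ and radius $(1-u)/9$. For $j<0$ use $y_-$. So every hyperplane $\{\theta^\top y=j\}$ with $j\in[j_-,j_+]$ contains the center of a ball of fixed radius $2c_1$ on which $\tilde f\ge c$.

Changing the $k$th original coordinate from $x$ to $x'$ translates $y$ by a vector $\Delta$ of length $|x-x'|/\sigma$. Let $j$ correspond to $x\in J$, and let $|x-x'|\le c_1\sigma$. Then the central disc of radius $c_1$ in the hyperplane and its translate both lie in the ball. Consequently

$$\int\min\{f(x,z),f(x',z)\}\,dz=\frac1s\int_{\theta^\top y=j}\min\{\tilde f(y),\tilde f(y+\Delta)\}\,dy\ge c .$$

This is (5.1). □

### Proof of Proposition 5.3

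Put $n'=n\sigma^2$. Since $\beta^\top H\beta\ge\sigma^2\|\pi^\top\beta_k\|_{L_2}^2$, the matrix $S$ in the proof of Theorem 5.1 is at most $I/n'$. Lemma 6.3(c) gives the upper bounds.

For the lower bounds, use the bumps from the proof of Theorem 5.2. Place the projection in block $k$ and its negative in another block. The resulting additive function vanishes when all covariates are equal. So (6.9) holds with $n'$ in place of $n$, for $q$ chosen as before in terms of $n'$. Lemma 6.3(b) completes the proof. □
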